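# The Price of Local Information in Mobile Service Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Machines that serve mobile users can relieve congestion by passing tasks to their neighbors. One expects distant requests to be almost irrelevant to these decisions, at least when traffic is light and independent. We prove that this is false. For every small $p$ there are arbitrarily large networks of degree $O(1/p)$, with independent Bernoulli requests of probability at most $p$, in which every policy denies $\Omega(1/p)$ times as many requests as the optimal one, unless the average machine consults a constant fraction of the whole network. This holds even if the request distribution and the entire past are known to all machines. We also show that the obstruction disappears when tasks are divisible, or when the network splits into clusters with small boundaries. In both cases, local experts learn to approach the centralized optimum at any load, under unknown and slowly varying Markovian requests.**

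***Index Terms*—Service offloading, distributed learning, coupled experts, local policies, overlap gap property.**

## I. Introduction

A mobile device can save energy by handing a task to a nearby machine. If that machine cannot meet the deadline, it must forward the task or deny it. A forwarded task uses queue space that someone else may need a moment later, so the decisions of all machines are linked.

Tekin and van der Schaar [1] formulated this as an online learning problem and gave two algorithms. The centralized one has small regret, but it needs the current requests of every machine. The distributed one needs only nearby requests. Its guarantee applies to light, independent traffic, and it is obtained by bounding the total number of denials. This leaves open the question behind both algorithms: can machines with local information do nearly as well as a controller that sees everything?

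There are good reasons to expect that they can. Without queues, each slot is a matching problem, which can be solved almost optimally by local computation [2]. With independent requests, a distant machine reveals nothing about future local demand. With light traffic, most queues are empty.

Our main result, Theorem 1, shows that they cannot, in the very traffic model for which the distributed algorithm of [1] was designed. Local information can multiply the number of denials by an arbitrarily large factor. To avoid this, the average decision in a network of $K$ machines must depend on the current requests at $\Omega(K)$ of them. No amount of learning or precomputation helps. The reason is that the requests in each slot pose a fresh graph coloring problem, whose good solutions cannot be chosen in a stable way.

The construction uses indivisible tasks and a network that cannot be cut into small pieces. Theorems 2 and 3 show that both features are needed. If either is absent, a distributed learning algorithm attains arbitrarily small regret per machine, with communication radius and learning time independent of $K$.

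Section II describes the model. Section III proves the lower bound, and Section IV gives the learning algorithms. Section V discusses related work, and Section VI concludes.

## II. Problem Formulation

We use the model of [1]. The $K$ machines are the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge2$. For a set $S$ of machines, $S^r$ denotes the machines within $r$ hops of $S$. We write $\mathcal N_i^r=\{i\}^r$ and use the bound $|\mathcal N_i^r|\le\Delta^{r+1}$.

In slot $t$, machine $l$ receives $n_l(t)\in\{0,\dots,n_{\max}\}$ requests. Each can be served within $k$ hops of $l$. Let $x_i(t)$ be the queue length of machine $i$, with $x_i(1)=0$. Let $a_i^l(t)\ge0$ be the number of requests from $l$ that $i$ admits, and let $\boldsymbol a_i(t)=(a_i^l(t))_l$. The actions must satisfy

$$\sum_{i\in\mathcal N_l^k}a_i^l\le n_l,\qquad x_i+\sum_{l:\ z\le \mathrm{dist}(l,i)\le k}a_i^l\le L_z\quad(0\le z\le k).$$

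Each machine processes up to $c$ tasks per slot, so

$$x_i(t+1)=\Big(x_i(t)+\sum_l a_i^l(t)-c\Big)^+ .$$

The thresholds $L=L_0=L_1\ge\dots\ge L_k\ge L-c\ge0$ express the delay constraint. Since $x_i\le L-c$, denying every request is always feasible. The $a_i^l$ are integers, unless we say that tasks are *divisible*, in which case they are real.

### A. Assumptions on the Request Process

The request vector $\boldsymbol n(t)$ is a Markov chain that is unaffected by the actions. Let $P_S^t(\boldsymbol n,\cdot)$ be the law of $\boldsymbol n_S(t+1)$ given $\boldsymbol n(t)=\boldsymbol n$. The learning algorithms use two assumptions.

*Assumption 1:* There is an integer $\rho\ge0$ such that, for all $S$ and $t$, $P_S^t(\boldsymbol n,\cdot)$ depends only on the entries of $\boldsymbol n$ in $S^\rho$.

*Assumption 2:* There are $\nu\ge0$ and $\alpha>0$ such that $\|P_S^t(\boldsymbol n,\cdot)-P_S^{t'}(\boldsymbol n,\cdot)\|_{\rm TV}\le\nu|S||t-t'|^\alpha$ for all $S,\boldsymbol n,t,t'$.

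The first says that demand spreads at a finite speed. It allows arbitrary correlation between simultaneous requests. No mixing or load condition is imposed.

The lower bound needs only the *binary independent model* of [1, Sec. IV], with constant rates. Here all $n_i(t)$ are independent. Machine $i$ is *active*, with $n_i(t)=n_{\max}$, with probability $p_i$, and otherwise $n_i(t)=0$. Both assumptions then hold with $\rho=\nu=0$.

### B. Definition of Regret and Sensitivity

A policy $\pi$ chooses feasible actions in slot $t$ as a function of $\boldsymbol n(1),\dots,\boldsymbol n(t)$ and an independent random seed. If $e(t)$ requests are denied in slot $t$, its loss and regret per machine are

$$J_T(\pi)=\frac1{KT}\,E\sum_{t=1}^Te(t),\qquad R_T(\pi)=J_T(\pi)-J_T^*.$$

Here $J_T^*$ is the least loss of any policy designed with full knowledge of the request distribution.

In the binary independent model, the *sensitivity* of $\pi$ is

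$$\max_{t\le T}\ \frac1K\sum_{i,l}\Pr\big(\boldsymbol a_i(t)\text{ changes when }n_l(t)\text{ alone is redrawn}\big).$$

Suppose that each machine finds its action by inspecting entries of $\boldsymbol n(t)$, chosen adaptively and from anywhere in the network. An entry that it does not inspect cannot change its action. The sensitivity is therefore at most the expected number of entries inspected per machine. Use of the past, the seed, the graph and the distribution is free.

A policy has *radius* $r$ if $\boldsymbol a_i(t)$ depends on $\boldsymbol n(t)$ only through the entries in $\mathcal N_i^r$. This covers every protocol with $r$ rounds of messages per slot. Its sensitivity is at most $\Delta^{r+1}$.

## III. The Need for Global Information

Throughout this section we fix

$$Q=10^{32},\qquad d=1.98\,Q\ln Q,\qquad 0<p\le1/20 .$$

We have not tried to optimize $Q$. Constants in $O(\cdot)$ depend only on $Q$. We use the following consequence of the theorem of Achlioptas and Naor [3]: if $d'<2(Q-1)\ln(Q-1)$ is fixed, then the random graph $G(n,d'/n)$ is $Q$-colorable with probability tending to one. This applies to $d'=1.99\,Q\ln Q$.

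### A. Coloring a Random Part of a Known Graph

Let $H$ be a graph on a vertex set $V$. Let $A\subseteq V$ contain each vertex independently with probability $p$, and put

$$N=p|V|,\qquad \xi=\frac N{100Q}.$$

A *coloring rule* $y$ assigns colors $y_v(A)\in\{0,\dots,Q\}$, with $y_v(A)=0$ for $v\notin A$. It may depend on $H$ in any way. Let $\mathrm{cost}(A)$ be the number of vertices of $A$ with color $0$, plus the number of edges of $H$ whose ends have the same nonzero color. Let

$$\mathrm{Inf}(y)=\sum_{v,w\in V}\Pr\big(y_v(A)\ne y_v(A^w)\big),$$

where $A^w$ is obtained from $A$ by redrawing the membership of $w$.

The next lemma adapts the overlap argument of Gamarnik and Sudan [4] and the resampling argument of Huang and Sellke [5] to a graph that is fixed in advance.

**Lemma 1:** There is an absolute constant $\eta>0$ such that, for every $p$ and all sufficiently large $|V|$, some graph $H$ on $V$ of maximum degree at most $2d/p$ has the following properties.

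1. The induced graph $H[A]$ is $Q$-colorable with probability at least $1-p^3$.
2. Every coloring rule satisfies $E\,\mathrm{cost}(A)\ge\xi/8$ or $\mathrm{Inf}(y)\ge\eta N^2$.

*Proof:* Put

$$b=\lceil46\xi\rceil,\qquad m=2\Big\lfloor\frac b{8\ln(8Q^2)}\Big\rfloor,\qquad\delta=\frac3m .$$

Let $A_0$ have the law of $A$. Obtain $A_{s+1}$ from $A_s$ by redrawing each membership independently with probability $\delta$. This chain is stationary and reversible. Let $U=A_0\cup\dots\cup A_m$.

*Step 1: Choice of the graph.* Draw $H_0$ on $V$, independently of the chain, with independent edges of probability $d/N$. Call a vertex *heavy* if its degree exceeds $2d/p$. Form $H$ by deleting all edges at heavy vertices.

By the Chernoff bound, the expected number of heavy vertices is at most $|V|e^{-d/(3p)}\le Ne^{-d/3}\le\xi/8$. With probability at least $3/4$, there are at most $\xi/2$ of them.

With probability tending to one, $|A|\le n':=\lceil1.001N\rceil$. On this event, $H_0[A]$ can be coupled to be a subgraph of $G(n',d'/n')$. Thus $H_0[A]$ is $Q$-colorable with probability tending to one. By Markov's inequality, property 1 holds with probability tending to one over $H_0$.

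Call $(J,J')$ a *forbidden pair* if both sets are independent in $H_0$, $|J|=|J'|=2b$ and $|J\cap J'|=b$. Such a pair consists of three disjoint sets of size $b$, and it requires $3.5b^2-1.5b$ specified edges to be absent. Given $U$ with $|U|\le8N$, the expected number of forbidden pairs inside $U$ is, for large $N$, at most

$$\Big(\frac{8eN}b\Big)^{3b}\exp\Big(-\frac dN(3.5b^2-1.5b)\Big)\le\exp\big(b\,[3\ln(48Q)-3.18\ln Q]\big)\le e^{-b}.$$

Each vertex belongs to $U$ independently with probability at most $p+m\delta p=4p$, so $\Pr(|U|>8N)\le e^{-4N/3}\le e^{-b}$. By Markov's inequality, with probability tending to one over $H_0$,

$$\Pr(U\text{ contains a forbidden pair}\mid H_0)\le e^{-b/2}.\tag{1}$$

Fix an $H_0$ that has at most $\xi/2$ heavy vertices and satisfies property 1 and (1). This choice is made before any coloring rule is considered.

*Step 2: A large color class.* Let $y$ be a rule with $E\,\mathrm{cost}(A)<\xi/8$. With probability at least $1/2$, we have both $\mathrm{cost}(A)\le\xi/2$ and $|A|\ge0.999N$. Some nonzero color is then used at least $0.99N/Q=99\xi$ times. Hence there is a fixed color $j\ne0$ such that, with $I(A)=\{v:y_v(A)=j\}$, the event

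$$\mathcal A=\{A:\ \mathrm{cost}(A)\le\xi/2,\ |I(A)|\ge99\xi\}$$

has probability at least $1/(2Q)$.

For $A\in\mathcal A$, remove from $I(A)$ the heavy vertices and one end of each edge of $H$ inside $I(A)$. This removes at most $\xi$ vertices. The remaining set $I'(A)$ is independent in $H_0$ and has size at least $98\xi$.

*Step 3: A stable class survives the whole chain.* Suppose, for a contradiction, that

$$\Pr\big(|I(A_0)\,\triangle\,I(A_1)|>\xi\big)\le\frac1{8Q^2}.\tag{2}$$

Call a step $(A_s,A_{s+1})$ *good* if both sets lie in $\mathcal A$ and $|I(A_s)\triangle I(A_{s+1})|\le\xi$. The transition operator is a tensor product of self-adjoint operators with eigenvalues $1$ and $1-\delta$. It is positive semidefinite and fixes constants, so $\Pr(A_0,A_1\in\mathcal A)\ge\Pr(\mathcal A)^2\ge1/(4Q^2)$. By (2), a step is good with probability at least $1/(8Q^2)$.

Define $(\Gamma f)(A)=E[\mathbf 1\{(A_0,A_1)\text{ is good}\}f(A_1)\mid A_0=A]$. Goodness is symmetric, so $\Gamma$ is self-adjoint with respect to the law of $A$. Since $m$ is even, the spectral theorem and Jensen's inequality give

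$$\Pr(\text{all }m\text{ steps are good})=\langle1,\Gamma^m1\rangle\ge\langle1,\Gamma1\rangle^m\ge(8Q^2)^{-m}\ge e^{-b/4}.\tag{3}$$

*Step 4: Survival produces a forbidden pair.* When $A_0\in\mathcal A$, choose $J\subseteq I'(A_0)$ of size $2b$ as a function of $A_0$. Given $A_0$, the vertices of $J$ belong to $A_m$ independently, each with probability at most $(1-\delta)^m+p\le0.1$. Therefore

$$\Pr(A_0\in\mathcal A,\ |J\cap A_m|\ge b)\le4^b(0.1)^b=0.4^b.\tag{4}$$

For large $N$ we have $e^{-b/4}>e^{-b/2}+0.4^b$. By (1), (3) and (4), there is an outcome in which all steps are good, $|J\cap A_m|<b$, and $U$ contains no forbidden pair.

In this outcome, let $o_s=|J\cap I'(A_s)|$. Then $o_0=2b$ and $o_m<b$. Also $o_s-o_{s+1}\le2\xi$, since at most $\xi$ vertices leave the color class and at most $\xi$ are removed from the new class. So some $s$ satisfies $b\le o_s<b+2\xi$. For this $s$,

$$|I'(A_s)\setminus J|>96\xi-b\ge b .$$

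Form $J'$ from $b$ vertices of $I'(A_s)\cap J$ and $b$ vertices of $I'(A_s)\setminus J$. Then $(J,J')$ is a forbidden pair inside $U$, a contradiction.

Thus (2) fails, and $E|I(A_0)\triangle I(A_1)|\ge\xi/(8Q^2)$. Now pass from $A_0$ to $A_1$ one vertex at a time. Every intermediate set has the law of $A$, so the same expectation is at most $\delta\,\mathrm{Inf}(y)$. It follows that $\mathrm{Inf}(y)\ge\xi m/(24Q^2)\ge\eta N^2$. ∎

### B. The Offloading Network

Set $k=1$, $c=1$, $L=2$ and $n_{\max}=Q+3$. From the graph $H$ of Lemma 1, build the following network.

- For each $v\in V$ there is a *hub* $v$, joined to $Q$ *servers* $(v,1),\dots,(v,Q)$. These $Q+1$ machines form the *cell* of $v$.
- For each edge $uv$ of $H$ and each $j\in\{1,\dots,Q\}$ there is a *probe* $(uv,j)$. It is joined to the servers $(u,j)$ and $(v,j)$, and to $Q/2-1$ *helpers* that have no other neighbors.

Hubs are active with probability $p$, probes with probability $p^5$, and all other machines with probability $p^8$. The maximum degree is $O(1/p)$, each cell touches $O(1/p)$ probes, and

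$$K=O(|V|/p)=O(N/p^2).\tag{5}$$

Call $x_i+\sum_la_i^l$ the *level* of machine $i$. The level is at most two, and a task remains queued for the next slot exactly when it equals two.

An active hub that denies nothing must leave a task queued at one of its servers. We read this choice as a color. A probe loses a request if it becomes active just after its two hubs have both chosen its color. The next lemma shows that a controller can avoid almost all such losses.

**Lemma 2:** Some stationary deterministic policy denies $O(p^7|V|)$ requests in expectation in every slot.

*Proof:* The policy denies all requests arising at servers and helpers. By (5), this costs $O(p^7|V|)$.

It then treats the active probes in a fixed order. Each places as many requests as possible on itself and its helpers, and then as many as possible on its two servers.

Finally, it colors the active hubs with $Q$ colors, properly in $H$ whenever this is possible. Each active hub raises every level-zero machine of its cell to level one. It uses its remaining requests to raise machines of the cell to level two, beginning with itself and then the server of its color. If the cell starts empty and receives no probe task, that server is the only server of the cell left with a queued task.

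In what follows, slots before the first count as inactive.

*Denials at a hub.* Let $X(t)$ be the total queue in its cell, and let $Y(t)$ be the number of probe tasks placed there in slot $t$. The cell has total capacity $2Q+2$, so the hub is fully served unless $X(t)+Y(t)\ge Q$.

If the hub is active, all machines of the cell are busy, so $X(t+1)\le X(t)+Y(t)+2$. If it is inactive, $X(t+1)\le Y(t)$. One probe activation contributes at most two to $Y(t)$.

Suppose the hub was inactive in one of the slots $t-6,\dots,t-1$, and that at most one activation of a probe touching the cell occurred in slots $t-6,\dots,t$. Then $X(t)+Y(t)\le12<Q$. A denial therefore requires seven consecutive hub activations or two probe activations. Its probability is at most $p^7+O((p^{-1}p^5)^2)=O(p^7)$.

*Denials at a probe.* Condition on $(uv,j)$ being active in slot $t$. Except with probability $O(p^4)$, no other probe activation touches the cells of $u$ and $v$ in slots $t-2,t-1,t$. Assume this is so.

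The probe and its helpers are then empty and absorb $Q$ requests. The two servers absorb the other three unless both have a queued task. That requires both hubs to have been active in slot $t-1$. If neither was active in slot $t-2$, both cells were empty at the start of slot $t-1$. Both hubs must then have received color $j$, so the coloring was not proper.

By Lemma 1, the conditional probability of a denial is at most $O(p^4)+2p^3+p^3$. There are $O(|V|/p)$ probes, each active with probability $p^5$. Since a machine loses at most $Q+3$ requests in a slot, hubs and probes each contribute $O(p^7|V|)$. ∎

### C. The Lower Bound

**Theorem 1:** There are absolute constants $n_{\max}$ and $C$ with the following property. Let $k=c=1$, $L=2$ and $0<p\le1/20$. There are arbitrarily large networks of maximum degree at most $C/p$, with binary independent requests satisfying $0<p_i\le p$, on which, for every $T\ge2$, every policy $\pi$ of sensitivity at most $p^4K/C$ has

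$$J_T(\pi)\ge\frac{J_T^*}{Cp}\qquad\text{and}\qquad J_T(\pi)\ge\frac{p^7}C .$$

*Proof:* Use the network above, and fix $t<T$. Let $A$ be the set of hubs active in slot $t$. Let $\omega$ consist of the seed, all earlier requests, and the requests at the other machines in slot $t$. Then $\omega$ is independent of $A$.

Let $y_v$ be the least $j$ such that server $(v,j)$ admits two requests from hub $v$ in slot $t$. Put $y_v=0$ if there is no such $j$. For each $\omega$, this defines a coloring rule $y^\omega$.

If $y_v$ changes, then the action of a server in the cell of $v$ changes. The cells are disjoint. Hence, by (5) and for large enough $C$,

$$E_\omega\,\mathrm{Inf}(y^\omega)\le K\cdot p^4K/C\le\eta N^2/2 .$$

With probability at least $1/2$ over $\omega$, we have $\mathrm{Inf}(y^\omega)<\eta N^2$. Lemma 1 then gives $E\,\mathrm{cost}(A)\ge\xi/16$, where the expectation is over both $A$ and $\omega$.

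If $v\in A$ and $y_v=0$, at most $Q+2$ requests of $v$ are admitted, so one is denied. If $uv$ is an edge and $y_u=y_v=j\ne0$, both servers of the probe $(uv,j)$ begin slot $t+1$ with a queued task. That probe can then place at most $Q+2$ requests. It is active with probability $p^5$, independently of the past, and in that case one of its requests is denied. Consequently,

$$E[\text{hub denials in slot }t]+E[\text{probe denials in slot }t+1]\ge p^5\xi/16 .$$

Summing over $t<T$ counts no denial twice and gives

$$J_T(\pi)\ge\frac{p^6|V|}{3200\,QK}.$$

Lemma 2 gives $J_T^*=O(p^7|V|/K)$, which proves the first inequality. The second follows from (5). ∎

**Corollary 1:** For every $\Lambda>1$ there are $\Delta$, $\gamma>0$ and arbitrarily large networks of degree at most $\Delta$, with binary independent requests and $n_{\max}\max_ip_i<c$, such that the following holds for all $T\ge2$. Every policy with $J_T(\pi)\le\Lambda J_T^*$, and every policy with $R_T(\pi)\le\gamma$, has sensitivity at least $\gamma K$ and radius at least $\log_\Delta(\gamma K)-1$.

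*Proof:* Take $p<\min\{1/20,\ 1/n_{\max},\ 1/(2C\Lambda)\}$ and $\gamma=p^7/(4C)$. A policy of sensitivity below $\gamma K$ has $J_T(\pi)\ge2\Lambda J_T^*$ and $R_T(\pi)\ge J_T(\pi)/2\ge2\gamma$. ∎

The condition $n_{\max}\max_ip_i<c$ is the light-traffic condition of [1]. The policy of Lemma 2 is stationary, so the bounds also hold against the benchmark used there. The order $K$ is optimal, since inspecting all $K$ entries suffices. The constants are very large and the networks are specially constructed, so the result concerns what can be guaranteed in general.

## IV. Online Decentralized Offloading at Arbitrary Load

We now allow any request process satisfying Assumptions 1 and 2. Its transition probabilities are unknown to the machines.

Divide time into *blocks*. Each has $h$ working slots, followed by $\tau=\lceil L/c\rceil$ slots in which all requests are denied. Every block therefore starts with empty queues. A *round* consists of $W$ blocks and has length $T_R=W(h+\tau)$. The nonworking slots and the final incomplete round add at most $n_{\max}(\tau/h+T_R/T)$ to the regret. Within a block, number the working slots $s=1,\dots,h$.

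**Lemma 3:** Fix a set $S$, and let $Z_s$ be the restriction of $\boldsymbol n(s)$ to $S^{\rho(h-s)}$. Given the whole history through slot $s$, the law of $Z_{s+1}$ depends only on $Z_s$. For two blocks of the same round, started from the same $\boldsymbol n(1)$, the laws of $(Z_1,\dots,Z_h)$ differ in total variation by at most $h|S^{\rho h}|\nu T_R^\alpha$.

*Proof:* The first claim is Assumption 1 applied to $S^{\rho(h-s-1)}$. For the second, couple the two processes step by step. While they agree, Assumption 2 bounds the probability of a disagreement at the next step by $|S^{\rho h}|\nu T_R^\alpha$. ∎

### A. Divisible Tasks on Arbitrary Networks

Put $\kappa=\Delta^{k+1}$. A *routing rule* $\theta$ gives, for each $l$ and $s$, a probability vector $\theta_{l,s}$ on $\mathcal N_l^k$ that is a function of $\boldsymbol n(1),\dots,\boldsymbol n(s)$. Machine $l$ offers the amount $n_l(s)\theta_{l,s}(i)$ to machine $i$. The rule has *range* $r$ if $\theta_{l,s}$ depends only on requests in $\mathcal N_l^r$.

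At a given machine, let $O_s^z$ be the amount offered from at least $z$ hops away. The machine refuses the amount

$$\Big(\max_z\{x(s)+O_s^z-L_z\}\Big)^+,\tag{6}$$

starting with the most distant offers. What remains is feasible, because $x(s)\le L_z$.

Let $f_s$ be its total refusal through slot $s$, and let $w_s=x(s)+f_{s-1}$. Then $f_0=w_1=0$ and

$$f_s=\max\Big\{f_{s-1},\ \max_z(w_s+O_s^z-L_z)\Big\},\qquad w_{s+1}=\max\{f_s,\ w_s+O_s^0-c\}.$$

By induction, $f_h$ is a maximum of affine functions of the offers, with all coefficients in $\{0,1\}$.

For fixed requests, the total refusal $f(\theta)$ over all machines is therefore convex in $\theta$. Let each machine select a maximizing affine function by a fixed convention. This gives a subgradient $g(\theta)$ with entries in $[0,n_{\max}]$. Its component $g_{l,s}$ depends only on the offers made by machines within $2k$ hops of $l$, and

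$$\|g(\theta)\|^2\le Kh\kappa n_{\max}^2.\tag{7}$$

Let $F_j(\theta,\boldsymbol n)$ be the expectation of $f(\theta)$ in block $j$, given $\boldsymbol n(1)=\boldsymbol n$. The next proof uses gradient descent on history-dependent policies, as in [6], and tracks how far information travels.

**Lemma 4:** For every block $j$ and integer $q\ge1$, there is a rule $\theta^j$ of range $q(2k+\rho h)$ such that, for all rules $\theta$ and all $\boldsymbol n$,

$$F_j(\theta^j,\boldsymbol n)\le F_j(\theta,\boldsymbol n)+\epsilon_1,\qquad\epsilon_1=Khn_{\max}\sqrt{2\kappa/q}.$$

*Proof:* Let $\phi^0$ be the uniform rule. With $\Pi$ the Euclidean projection onto the simplex, define

$$\phi^{u+1}_{l,s}=\Pi\Big(\phi^u_{l,s}-\lambda\,E\big[g_{l,s}(\phi^u)\mid\boldsymbol n(1),\dots,\boldsymbol n(s)\big]\Big).$$

By Lemma 3, each iteration increases the range by at most $2k+\rho h$.

Condition on $\boldsymbol n(1)=\boldsymbol n$. The difference $\phi^u_{l,s}-\theta_{l,s}$ is determined by the first $s$ slots. The tower property, convexity and (7) thus give

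$$E\|\phi^{u+1}-\theta\|^2\le E\|\phi^u-\theta\|^2-2\lambda\big(F_j(\phi^u,\boldsymbol n)-F_j(\theta,\boldsymbol n)\big)+\lambda^2Kh\kappa n_{\max}^2 .$$

Sum over $u<q$, use $\|\phi^0-\theta\|^2\le2Kh$, and take $\lambda=\sqrt{2/(\kappa q)}/n_{\max}$. By convexity, the average of $\phi^0,\dots,\phi^{q-1}$ is the required rule. ∎

The *local expert offloading* (LEO) algorithm, given in Fig. 1, competes with this rule without estimating any probabilities. Put $r=q(2k+\rho h)$. Machine $l$ has one expert for each slot $s$ and each possible history of requests in $\mathcal N_l^r$ during slots $1,\dots,s$. An expert holds a probability vector on $\mathcal N_l^k$. Each machine has at most $hM$ experts, where $M=(n_{\max}+1)^{h\Delta^{r+1}}$.

```
Local Expert Offloading (LEO), at machine l:
1: At the start of each round, set every expert to uniform.
2: for each block of the round do
3:    for s = 1, ..., h do
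4:       Observe the requests within r hops.
5:       Make the offers advised by the matching expert.
6:       Admit incoming offers according to (6).
7:    end for
8:    Obtain g_{l,1}, ..., g_{l,h} from the machines within k hops.
9:    Apply a projected subgradient step to each expert used.
10:   Deny all requests for tau slots.
11: end for
```
Fig. 1. The LEO algorithm. The step size is $\sqrt{2M/(\kappa W)}/n_{\max}$.

**Theorem 2:** With divisible tasks, on every network, the regret of LEO satisfies

$$\frac{R_T}{n_{\max}}\le\frac\tau h+2\sqrt{\frac{2\kappa}q}+\sqrt{\frac{2\kappa M}W}+2\kappa h\Delta^{r+k+\rho h+1}\nu T_R^\alpha+\frac{T_R}T .$$

*Proof:* Consider one round, with blocks $1,\dots,W$. LEO performs online gradient descent on the table of all experts. The squared diameter of its domain is at most $2KhM$, and its gradients satisfy (7). Online gradient descent with diameter $D_0$, gradient bound $G_0$ and step $D_0/(G_0\sqrt W)$ has regret at most $D_0G_0\sqrt W$ [7]. For every request sequence, LEO therefore refuses at most $Khn_{\max}\sqrt{2\kappa MW}$ more than the fixed rule $\theta^1$.

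Under a rule of range $r$, the refusal at machine $i$ is at most $h\kappa n_{\max}$ and depends only on requests in $\mathcal N_i^{r+k}$. By Lemma 3, such a rule satisfies

$$|F_j(\theta,\boldsymbol n)-F_1(\theta,\boldsymbol n)|\le\epsilon_2:=Kh^2\kappa n_{\max}\Delta^{r+k+\rho h+1}\nu T_R^\alpha .$$

Applying this bound and Lemma 4 twice each gives

$$F_j(\theta^1,\boldsymbol n)\le F_1(\theta^j,\boldsymbol n)+\epsilon_1+\epsilon_2\le\min_\theta F_j(\theta,\boldsymbol n)+2\epsilon_1+2\epsilon_2 .$$

It remains to compare this minimum with an arbitrary policy. Condition on the policy's seed and on the history before block $j$. Its actions in the block remain feasible if the queues start empty. Used as offers, they cause no refusal. Offering each denied amount to its own machine turns them into a routing rule, and raises $f$ by at most the amount denied. Hence $\min_\theta F_j(\theta,\boldsymbol n)$ is at most the policy's conditional expected loss in the block. Summing over blocks and rounds completes the proof. ∎

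Given $\epsilon>0$, choose $h$ and $q$, and then $W$. We obtain $R_T\le\epsilon$ for all $\nu\le\nu_0$ and $T\ge T_0$. The radius, $\nu_0>0$ and $T_0$ are all independent of $K$, although $T_0$ grows very quickly as $\epsilon\to0$. In particular, on the networks of Theorem 1, divisibility reduces the information needed for small regret from $\Omega(K)$ entries per machine to a constant.

### B. Indivisible Tasks on Clustered Networks

Partition the machines into clusters of diameter at most $D$. Let $\beta K$ be the number of machines within $k$ hops of another cluster. Each cluster $S$ serves only its own requests, and its head observes the requests in $S^{\rho h}$.

An expert for $S$ is now a map from $(s,\boldsymbol x_S,Z_s)$ to feasible integer actions in $S$. The number of experts is at most some $M'$ independent of $K$. After each block, the head can compute the loss of every expert from $Z_1,\dots,Z_h$. It selects one expert per block by exponential weights, restarting in each round. For losses in $[0,1]$, this method has expected regret at most $\sqrt{(W/2)\ln M'}$ [8, Thm. 2.2].

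**Theorem 3:** With indivisible tasks, the regret of this algorithm satisfies

$$\frac{R_T}{n_{\max}}\le\beta+\frac\tau h+\sqrt{\frac{\ln M'}{2W}}+2h\Delta^{D+\rho h+1}\nu T_R^\alpha+\frac{T_R}T .$$

*Proof:* Consider the control of cluster $S$ alone during block $j$. By Lemma 3 and backward induction, the optimal remaining loss depends only on $(s,\boldsymbol x_S,Z_s)$, even for a controller that sees the whole network. Some expert $\pi^j$ is therefore optimal for every initial request vector.

Take any centralized policy and cancel its assignments between clusters. Its remaining actions are feasible from empty queues, and it denies at most $\beta Kn_{\max}$ more requests per slot. The total expected loss of the experts $\pi^j$ thus exceeds that of the centralized policy by at most this amount per working slot.

An expert's block loss is a function of $Z_1,\dots,Z_h$ with values in $[0,h|S|n_{\max}]$. Two applications of Lemma 3 show that using $\pi^1$ in place of $\pi^j$ costs at most $2h^2|S|n_{\max}\Delta^{D+\rho h+1}\nu T_R^\alpha$ in expectation. Add the regret of exponential weights against $\pi^1$, and sum over clusters and rounds. ∎

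For grids and bounded-degree planar networks, $\beta$ can be made arbitrarily small with $D$ independent of $K$ [9]. Clustering then gives arbitrarily small regret without the independence and light-traffic assumptions of [1].

## V. Related Work

The model and the use of clusters come from [1]. Attaching an expert to each state goes back to Even-Dar, Kakade and Mansour [10]. Work on networked reinforcement learning obtains scalable algorithms from the decay of influence with distance [11]–[13]. Its comparisons with centralized policies use conditions such as weak interaction and entropy regularization [12]. Theorem 1 shows that light, independent traffic does not by itself make local control nearly optimal.

Hutchcroft, Rospuskova and Tamuz [14] prove that efficient local coordination is possible exactly on networks that split into small pieces with small boundaries. Their impossibility result assumes symmetry between actions and no global coordination device. Theorem 1 allows arbitrary prior agreements and shared randomness. Censor-Hillel, Dudeja and Giakkoupis [15] show that knowing the base graph and the input distribution can overcome classical distributed lower bounds. Our bound survives this knowledge.

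The overlap gap for independent sets is due to Gamarnik and Sudan [4]. Gamarnik, Jagannath and Wein [16] extended it to stable algorithms with global access to the input. The positivity argument in Step 3 of Lemma 1 follows Huang and Sellke [5]. These works concern static optimization on random instances. Rare future arrivals were used to encode constraints in computational hardness proofs for online matching [17], [18]. Our contribution is to make a fixed, fully known queueing network generate such instances from its own independent arrivals, while keeping all other losses of lower order. This is what gives an unconditional and unbounded ratio.

Cetin, Chen and Goldberg [6] use gradient methods on history-dependent policies for stochastic packing, given a simulator. Theorem 2 adds spatial locality and learning under drift. Table I compares the lower bounds.

| | [14] | [4], [5], [16] | [17], [18] | Theorem 1 |
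|---|---|---|---|---|
| Problem | coordination | static optimization | online matching | stationary queueing |
| Restriction | radius, symmetry | radius or stability | polynomial time | sensitivity $o(K)$ |
| Complexity assumption | no | no | yes | no |

TABLE I. Lower bounds for related problems.

## VI. Conclusion

Near-optimal offloading can require the average decision to depend on a constant fraction of the network, even under light, independent and fully known traffic. Policies that use less information can lose an arbitrarily large factor. Divisible tasks or small cluster boundaries remove this obstruction to small regret, and local experts can then learn at any load. It remains open whether the lower bound holds when all machines have the same request rate, and whether the learning time in Theorem 2 can be made polynomial in $1/\epsilon$.
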